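\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\title{Resonance Revisited: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fee market for heterogeneous computation must decide which nodes run each transaction and what every participant pays or receives. The \emph{Resonance} mechanism of Bahrani and Durvasula leaves both decisions to competing, fully informed brokers. This paper analyzes it using one accounting identity and one explicit family of proposals, so that each main proof takes a few lines. Valuations, costs, and validity constraints are as general as in the original work.

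We recover the one-broker efficiency theorem and the incentive-compatibility theorem as stated. The efficiency theorem for two or more brokers is false as stated: the mechanism's final individual-rationality check can veto the selected proposal, even at a pure Nash equilibrium with truthful reports. We prove the theorem's conclusion at every such equilibrium without a veto, a condition that is necessary whenever positive welfare is attainable. If the check is made before proposals are ranked, the same proofs give all three theorems with no added hypothesis.
\end{abstract}

\section{Introduction}

Blockchain networks sell computation through transaction fee mechanisms \cite{roughgarden}. When transactions need different kinds of computation and nodes differ in what it costs them to supply it, finding a good assignment and finding good prices are both difficult. Bahrani and Durvasula \cite{BD} proposed Resonance, in which \emph{brokers} do this work. Each broker proposes an assignment with individual prices. The mechanism selects the budget-balanced proposal that leaves users and nodes the most total utility, and carries it out unless one of them would lose by it. The successful broker keeps the money left over.

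The main result of \cite{BD} is that this competition is efficient in equilibrium while letting users and nodes report truthfully. It consists of Theorems 5.1--5.3 there, and we know of no proof other than the original. That proof obtains efficiency through three auxiliary claims. With several brokers, it first shows that the winner earns nothing, and then compares the outcome with a hypothetical better one in two cases, using three separate deviations in all.

Our argument draws on older ideas. Undercutting goes back to Bertrand \cite{bertrand}. In scoring auctions with quasilinear scores, Che \cite{che} and Asker and Cantillon \cite{AC} use the fact that a bidder can choose the non-price attributes that maximize joint value and then compete on the score alone. Armstrong and Vickers \cite{AV} similarly treat firms as offering utility levels. Efficiency of equilibria with price-setting intermediaries was shown in a different model by Blume, Easley, Kleinberg, and Tardos \cite{BEKT}. We apply the scoring-auction viewpoint to Resonance.

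\subsection{Summary of Results}

Let $W^*$ be the optimal welfare. For any $s\in[0,W^*]$, a broker can propose an optimal assignment, charge users their values, pay nodes their costs, and give one node a bonus of $s$. Nobody loses by this proposal, it delivers surplus $s$, and it leaves $W^*-s$ for the broker. Three choices of $s$ give the three theorems, which we number as in \cite{BD}. Below, ``equilibrium'' means a pure Nash equilibrium in which users and nodes report truthfully.
\begin{enumerate}
\item \emph{One Broker} ($s=0$): Every equilibrium has optimal welfare and zero surplus (Theorem~\ref{thm:one}).
\item \emph{Multiple Brokers} ($s$ above the current surplus): Every equilibrium at which the selected proposal is not vetoed has optimal welfare and optimal budget-balanced surplus (Theorem~\ref{thm:many}).
\item \emph{Incentives} ($s=W^*$): Truthful reporting is dominant with one broker. With several brokers, it is dominant once their proposals are fixed at a suitable equilibrium (Theorem~\ref{thm:ic}).
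\end{enumerate}

The simplification is mainly in efficiency. A single deviation rules out both an inefficient assignment and a positive profit under competition, so the auxiliary claims and the case analysis disappear. The proposal with $s=0$ already appears in \cite[Claim 5.2]{BD}. Our incentive proof condenses the one in \cite{BD} and makes its equilibrium explicit. No result of \cite{BD} is assumed.

The no-veto hypothesis in the second item is absent from the statement in \cite{BD}, and it cannot be dropped. With at least two brokers, \emph{every} instance with $W^*>0$ has a vetoed equilibrium of welfare zero (Proposition~\ref{prop:veto}). Together with the trivial case $W^*=0$, our theorem covers exactly the equilibria at which the original conclusion is true. The original statement holds in full if the mechanism discards unacceptable proposals before ranking them. We treat both versions of the mechanism at once.

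\section{The Heterogeneous Setting}

We use the model of \cite{BD}.

\paragraph{Agents and Their Types.}
There are finite sets $T$ of transactions (identified with their users) and $N$ of nodes. Members of $A:=T\cup N$ are \emph{agents}. The \emph{type} $\theta_t$ of a transaction is a value $v_t\ge0$. The type $\theta_n$ of a node is any cost function $c_n:2^T\to\mathbb R_{\ge0}$ with $c_n(\emptyset)=0$. We write $\bt$ for the vector of types.

\paragraph{Allocations and Validity.}
An \emph{allocation} is a map $\alpha:T\to2^N$. It \emph{includes} $t$ if $\alpha(t)\ne\emptyset$, and it gives node $n$ the bundle $\alpha^{-1}(n):=\{t\mid n\in\alpha(t)\}$. The set $V$ of \emph{valid} allocations is arbitrary, except that it contains the allocation that includes nothing.

\paragraph{Routings.}
A \emph{routing} $R=(\alpha,\pi,\phi)$ consists of an allocation $\alpha\in V$, charges $\pi:T\to\mathbb R_{\ge0}$, and rewards $\phi:N\to\mathbb R_{\ge0}$. Its \emph{margin} is $\gamma(R):=\sum_t\pi(t)-\sum_n\phi(n)$, and it is \emph{budget-balanced} if $\gamma(R)\ge0$. The \emph{empty routing} $R_\emptyset$ includes nothing and moves no money.

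\paragraph{Utilities.}
The agents' utilities are
\[
u(t,R\mid v_t):=\mathbf 1[\alpha(t)\ne\emptyset]\,v_t-\pi(t),
\qquad
u(n,R\mid c_n):=\phi(n)-c_n(\alpha^{-1}(n)).
\]
Call $R$ \emph{acceptable} under $\bt$ if all of these are non-negative.

\paragraph{Surplus and Welfare.}
The \emph{surplus} and \emph{welfare} of $R$ are
\[
\cS(R\mid\bt):=\sum_{a\in A}u(a,R\mid\theta_a),
\qquad
\cW(R\mid\bt):=\sum_{t:\,\alpha(t)\ne\emptyset}v_t-\sum_{n\in N}c_n(\alpha^{-1}(n)).
\]
Welfare does not depend on the payments. Given $\bt$, let $W^*\ge0$ be its maximum over the finite set $V$. Summing the utilities shows that every routing satisfies
\begin{equation}\label{eq:id}
\cS(R\mid\bt)+\gamma(R)=\cW(R\mid\bt)\le W^*.
\end{equation}

\section{Desired Properties in a Mechanism}

Bahrani and Durvasula ask for five properties, which Section~\ref{sec:analysis} takes up in order.
\begin{enumerate}
\item \emph{Budget-Balance:} The money collected covers the money paid out.
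\item \emph{Individual Rationality:} Every participant can secure non-negative utility.
\item \emph{Efficiency:} In equilibrium, no budget-balanced routing offers more surplus than the outcome.
\item \emph{Incentive-Compatibility:} Agents do not profit from misreporting.
\item \emph{Tractability:} The outcome is cheap to compute from the submissions.
\end{enumerate}

\section{The Resonance Mechanism: Description}

\paragraph{Information and Actions.}
A finite, non-empty set $B$ of brokers knows $\bt$. Simultaneously, each agent $a$ reports a type $\theta'_a$ and each broker $b$ proposes a routing $\sigma_b$. The resulting action profile is $(\bt',\bs)$.

\paragraph{The Mechanism.}
The \emph{original version} \cite[Section 4]{BD} has three steps.
\begin{enumerate}
\item The budget-balanced proposals become \emph{candidates}.
\item The broker whose candidate has the largest reported surplus $\cS(\,\cdot\mid\bt')$ is \emph{selected}. A fixed order on $B$ breaks ties.
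\item The selected proposal is output if it is acceptable under $\bt'$. Otherwise $R_\emptyset$ is output, and we say that a \emph{veto} occurs.
\end{enumerate}
If there is no candidate, the output is $R_\emptyset$; this does not count as a veto.

The \emph{screened version} differs only in the first step, where a candidate must also be acceptable under $\bt'$. It never produces a veto. Filtering before ranking is a familiar device; Canidio and Henneke \cite{CH}, for example, use it for fairness in trade-intent auctions. Statements below apply to both versions unless one is named.

\paragraph{Payments and Utilities.}
Each agent gets its true utility for the output routing. The selected broker earns the margin of the output, and all other brokers earn zero.

\section{The Resonance Mechanism: Analysis}\label{sec:analysis}

\subsection{Budget-Balance}

\begin{lemma}
At every action profile, the mechanism pays out exactly what it collects.
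\end{lemma}
\begin{proof}
Brokers together receive the margin of the output, which is what remains of the charges after nodes are paid.
\end{proof}

\subsection{Individual Rationality}

\begin{lemma}\label{lem:ir}
At every action profile, all brokers and all truthful agents have non-negative utility.
\end{lemma}
\begin{proof}
The output is $R_\emptyset$ or a candidate that passed the third step. Either way, it is budget-balanced and acceptable under the reports.
\end{proof}

\subsection{Efficiency}

\begin{definition}[PNE]
Given true types $\bt$, a profile $(\bt',\bs)$ is a \emph{pure Nash equilibrium (PNE)} if no agent or broker can strictly raise its utility by changing only its own action. It is \emph{truthful} if $\bt'=\bt$.
\end{definition}

\paragraph{A Family of Proposals.}
Fix $\bt$ and a valid allocation of welfare $W^*$. For $0\le s\le W^*$, let $R_s$ use this allocation, charge each included transaction its value and the others nothing, pay each node its cost, and pay one node an additional $s$. (If $s>0$, then $W^*>0$, so a node exists.) All payments are non-negative. That node has utility $s$, and every other agent has utility zero. Hence, by \eqref{eq:id},
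\begin{equation}\label{eq:family}
R_s\text{ is acceptable under }\bt,\qquad \cS(R_s\mid\bt)=s,\qquad \gamma(R_s)=W^*-s\ge0.
\end{equation}
Under truthful reports, $R_s$ is therefore a candidate and is never vetoed.

For a truthful profile, write $S$, $\gamma$, and $W$ for the surplus, margin, and welfare of the output. Lemma~\ref{lem:ir} gives $S\ge0$ and $\gamma\ge0$.

\begin{theorem}[Efficiency with one broker]\label{thm:one}
If $|B|=1$, every truthful PNE has $W=W^*$ and $S=0$.
\end{theorem}
\begin{proof}
The broker can earn $W^*$ by proposing $R_0$. Therefore $W^*\le\gamma\le S+\gamma=W\le W^*$, and equality holds throughout.
\end{proof}

\begin{theorem}[Efficiency with multiple brokers]\label{thm:many}
Let $|B|\ge2$. Consider any truthful PNE of the screened version, or any truthful PNE of the original version at which no veto occurs. Then $S=W=W^*$. The output maximizes welfare among valid allocations and surplus among budget-balanced routings.
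\end{theorem}
\begin{proof}
As there is no veto, no candidate has surplus above $S$. Some broker is not selected and earns zero. If $S<W^*$, that broker could propose $R_s$ with $S<s<W^*$, be selected, and earn $W^*-s>0$. Hence $S\ge W^*$. By \eqref{eq:id}, every budget-balanced routing, the output included, has $\cS\le\cW\le W^*$, which gives all the conclusions.
\end{proof}

\subsection{Incentive Compatibility}

Say that \emph{truth is dominant given $\bs$} if, with the proposals fixed at $\bs$, a truthful report is a best response for every agent, whatever its type and whatever the other agents report. The two incentive notions of \cite{BD} then read as follows.

\begin{definition}[DSIC]
The mechanism is \emph{dominant-strategy incentive compatible (DSIC)} for agents if truth is dominant given every $\bs$.
\end{definition}

\begin{definition}[DSIC barring $B$]
The mechanism is \emph{DSIC barring $B$} if for every $\bt$ there is a $\bs$ such that truth is dominant given $\bs$ and $(\bt,\bs)$ is a PNE.
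\end{definition}

\begin{theorem}\label{thm:ic}
Resonance is DSIC for agents if $|B|=1$. If $|B|\ge2$, it is DSIC barring $B$, and the required PNE can be chosen to have no veto.
\end{theorem}
\begin{proof}
Suppose all brokers propose the same routing $R$, as is automatic when $|B|=1$. Fix an agent $a$ and the other reports. Either the output is $R_\emptyset$ whatever $a$ reports, or it is $R$ when $u(a,R\mid\theta'_a)\ge0$ and $R_\emptyset$ otherwise. In the latter situation, truth yields $\max\{u(a,R\mid\theta_a),0\}$, the best utility available. So truth is dominant.

For $|B|\ge2$, take $R=R_{W^*}$ and truthful reports. By \eqref{eq:family}, there is no veto. A deviating broker still faces a candidate of surplus $W^*$. It can be selected only by offering surplus at least $W^*$, which by \eqref{eq:id} leaves it no positive margin. The profile is therefore a PNE.
\end{proof}

The same argument shows that the hypothesis of Theorem~\ref{thm:many} is needed.

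\begin{proposition}[Vetoed equilibria]\label{prop:veto}
If $|B|\ge2$ and $W^*>0$, the original version has a truthful PNE with a veto, and hence with $S=W=0$.
\end{proposition}
\begin{proof}
Obtain $R$ from $R_{W^*}$ by charging one transaction an extra unit and paying it to a node. That transaction now has utility $-1$. The margin is still zero, so $R$ is still a candidate of surplus $W^*$. If all brokers propose $R$ and agents are truthful, the best-response arguments in the proof of Theorem~\ref{thm:ic} apply unchanged. The profile is a PNE, and $R$ is vetoed.
\end{proof}

For example, take one transaction of value $1$, one node that can run it at cost $0$, and two brokers who both propose execution with $\pi=\phi=2$. Nothing is executed, although $W^*=1$. The user would lose by reporting a value that lifts the veto, the node cannot lift it, and neither broker can be selected with a positive margin. This refutes \cite[Theorem 5.2]{BD} as stated. The proof there begins with the broker who submitted the output routing, and so tacitly excludes a veto.

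These results determine exactly when the original conclusion holds. If $W^*>0$, any veto gives $W=0<W^*$. If $W^*=0$, every truthful profile is efficient, because $0\le S\le W\le0$. Thus, for $|B|\ge2$, \emph{a truthful PNE of the original version maximizes welfare and budget-balanced surplus if and only if no veto occurs or $W^*=0$.}

\subsection{Tractability}

The margin, reported surplus, and acceptability of a proposal can be found in one pass over the agents. Either version therefore uses $O(|A|\,|B|)$ utility evaluations and arithmetic operations.

\section{Practical Considerations and Future Work}

\paragraph{Proposals with a Common Allocation.}
A footnote to \cite[Theorem 5.3]{BD} extends the incentive guarantee to proposals that share an allocation but differ in prices. For the original version, our proof covers this too. By \eqref{eq:id}, such proposals are ranked by margin alone, so the selection does not depend on the reports, and truth is dominant as before. If the allocation is optimal and two proposals have zero margin, every deviating broker faces a candidate of surplus $W^*$, so truthful reports again give a PNE.

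\paragraph{The Cost of Screening.}
Screening preserves Theorem~\ref{thm:ic}, but not this extension. Take one transaction of value $3$ and one node of cost $0$. Let two brokers propose execution with $\pi=\phi=2$ and $\pi=\phi=1$, with ties favoring the first. By reporting $1$, the user screens out the first proposal and raises its utility from $1$ to $2$. Screening thus removes vetoed equilibria, but it can reward misreporting when brokers quote different prices. Which version performs better when brokers only estimate the types is a question we leave open.

\end{document}
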